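\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Alg}{\mathrm{ALG}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\F}{\mathcal F}
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathcal R}

\title{Trading Speedup for Completed Load on a Fault-prone Parallel System
with Finitely Many Task Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ identical machines that take tasks from a shared repository, while
an adversary injects the tasks and crashes and restarts the machines. Task sizes
come from a known finite set. Algorithms are deterministic and distributed, run
with speedup $s$, and are evaluated by their completed-load competitive ratio.
Zavou and Fern\'andez Anta found the optimal ratio for $s=1$, and showed that
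speedup $1+\rho$ gives ratio $1$, where $\rho$ is the largest size divided by the
smallest.

We first extend their optimal ratio to an interval of speedups that starts at $1$
and depends on the sizes. We then show that speedup $\min\{\rho,4\}$ gives ratio
$1$ on any number of machines. Speedup $4$ was known to suffice on one machine.

Finally, we let each machine keep private data across crashes. For pairwise
divisible sizes, we come arbitrarily close to the optimal ratio at every speedup.
For general sizes, we prove that the optimal ratio at speedup $4-\delta$, in the
worst case over the size set, is $1-\delta^{\Theta(1/\sqrt\delta)}$ as
$\delta\to0$. The best earlier guarantee for general sizes below speedup $4$ was
less than $2/3$, even on one machine.
\end{abstract}

\section{Introduction}

A large computing platform must keep serving new tasks while its machines fail
and recover. A failure destroys the work in progress, so a machine takes a risk
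whenever it starts a long task. Yet if it always prefers short tasks, it may waste
the rare periods in which a long one would fit. Faster machines ease this conflict
but consume more energy. It is therefore natural to ask how much completed work a
given amount of extra speed buys.

We study this question in the model of Zavou and Fern\'andez Anta~\cite{ZF}. There
are $m$ machines and a passive repository of pending tasks. No central scheduler
exists, and the machines exchange no messages. The task sizes belong to a set
$\Lambda=\{\ell_1<\dots<\ell_k\}$, and we write $\rho_{i,j}=\ell_i/\ell_j$ and
$\rho=\ell_k/\ell_1$. The total size of the tasks completed at speed $s\ge1$ is
compared with that of an offline schedule at speed $1$.

\paragraph{Related Work}
The case $m=1$ is equivalent to packet scheduling over a jammed link. Without
speedup, its optimal ratio is
$\min_{j<i}\lfloor\rho_{i,j}\rfloor/(\lfloor\rho_{i,j}\rfloor+\rho_{i,j})$. This
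was shown by Fern\'andez Anta et al.~\cite{FGKWZ} for two sizes, and by
Jurdzi\'nski et al.~\cite{JKL} for $k$ sizes. The latter also obtained ratio $1$
with speedup $2$ for pairwise divisible sizes. The main theorem of~\cite{ZF}
(Theorem~3 there) reaches the optimal no-speedup ratio, in the limit, on $m$
distributed machines. That paper also obtains ratio $1$ for $s\ge1+\rho$, even
with infinitely many sizes, and asks whether a smaller speedup is enough.

The closest later work is by B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV}, and
concerns one machine. Their algorithm PrudentGreedy does not need to know the
sizes. It has ratio $1$ for $s\ge4$, and ratio at least $s/(s+2)$ for $1\le s<4$.
For $2\le s<4$ they show that its ratio is at most $s/4$, and conjecture that this
is its true ratio. They also prove that ratio $1$ requires speedup at least
$(3+\sqrt5)/2$ in general.

For $m$ machines, Fern\'andez Anta et al.~\cite{FGKZ} studied the speedup that
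gives ratio $1$ with two sizes. For $k$ sizes they proposed algorithm LAF and
stated that speedup $7/2$ suffices, but a counterexample is given in~\cite{BJSV}.
We know of no valid earlier bound for general sizes and $m>1$ that is independent
of $\rho$. Garncarek et al.~\cite{GJL} considered a different parallel setting, in
which all channels fail together.

\paragraph{Contributions}
Let $c_m(\Lambda,s)$ be the supremum of the ratios of deterministic distributed
algorithms, where machines may use private storage that survives crashes. Let
$c_m(s)=\inf_\Lambda c_m(\Lambda,s)$, over finite $\Lambda$, and
\[
\gamma(\Lambda,s)=\min_{j<i}
\frac{\lfloor s\rho_{i,j}\rfloor}{\lfloor s\rho_{i,j}\rfloor+\rho_{i,j}},
\qquad
s_0(\Lambda)=\min_{j<i}\min\{\rho_{i,j},\,1+1/\rho_{i,j}\}>1 .
\]
Table~\ref{tab} lists our results, which hold for every $m$.

\begin{table}[t]\small\centering
\renewcommand{\arraystretch}{1.45}
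\begin{tabular}{|l|l|l|}\hline
\bf Speedup & \bf Earlier ratio & \bf This paper (every $m$)\\\hline\hline
$1\le s<s_0(\Lambda)$ & $\gamma(\Lambda,1)$ at $s=1$ \cite{JKL,ZF}
 & $c_m(\Lambda,s)=\gamma(\Lambda,s)$ [Th.~\ref{t:small}]\\\hline
$1\le s<\sqrt2$ & $\ge s/(s+2)$ for $m=1$ \cite{BJSV}
 & $c_m(s)=s/(s+2)$ [Cor.~\ref{c:small}]\\\hline
$2\le s<4$ & $\ge s/(s+2)$ for $m=1$ \cite{BJSV}
 & $c_m(s)\ge s/(s+1+1/\lfloor s\rfloor)$ [Cor.~\ref{c:small}]\\\hline
$s=4-\delta$, $\delta\to0$ & $\ge s/(s+2)$ for $m=1$ \cite{BJSV}
 & $c_m(s)=1-\delta^{\Theta(1/\sqrt\delta)}$ [Th.~\ref{t:main}]$^*$\\\hline
$s\ge\min\{\rho,4\}$ & $1$ if $s\ge1+\rho$ \cite{ZF}
 & ratio $1$ [Th.~\ref{t:four}]\\
 & $1$ if $s\ge4$ and $m=1$ \cite{BJSV} & \\\hline
any $s$, divisible sizes & $1/2$ at $s=1$ \cite{JKL,ZF}
 & optimal up to any $\varepsilon>0$ [Th.~\ref{t:div}]$^*$\\
 & $1$ if $s\ge2$ and $m=1$ \cite{JKL} & \\\hline
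\end{tabular}
\caption{\small Completed-load ratios for known finite size sets. Only the
algorithms marked $^*$ use storage that survives crashes.}
\label{tab}
\end{table}

Theorem~\ref{t:small} contains the optimal ratio of~\cite{ZF} as the case $s=1$.
Theorem~\ref{t:four} answers the speedup question of~\cite{ZF} for finite size
sets. Our main result, Theorem~\ref{t:main}, is
\[
\delta^{(2\pi+o(1))/\sqrt\delta}\;\le\;1-c_m(4-\delta)\;\le\;
\delta^{(\pi/2-o(1))/\sqrt\delta}\qquad(\delta\to0).
\]
Thus the fraction of load that has to be lost is smaller than every fixed power of
$\delta$. Already on one machine, this improves on both the proved guarantee
$s/(s+2)$ and the conjectured guarantee $1-\delta/4$ of PrudentGreedy. The
statement is asymptotic, and we do not determine the constant in the exponent.

All our algorithms are analyzed through one reduction, Lemma~\ref{l:master}. It
lets us compare each machine separately with its offline counterpart, provided that
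tasks are valued by suitable knapsack functions of their sizes. Below speedup $4$,
each machine uses its own history to decide which of these functions to favor.

\section{Model and Definitions}

The machines have ids $0,\dots,m-1$. A task enters the repository by an
\emph{inject} operation. A machine reads the pending tasks by a \emph{get}, which
blocks while there are none. It reports a completion by an \emph{inform}, which
removes the task. These operations and all local computations take no time.

\paragraph{Event ordering}
Simultaneous events occur in the following order: informs, crashes, restarts,
injections, gets. In particular, a task that ends at the instant of a crash is
completed. A bounded time interval contains finitely many events.

\paragraph{Tasks}
The algorithm knows $m$, $s$ and $\Lambda$, where $k=|\Lambda|\ge2$. A task of size
$\ell$ needs $\ell/s$ uninterrupted time on one machine. A task that is completed
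several times counts once.

\paragraph{Machine Crashes and Restarts}
The adversary chooses all injections, crashes and restarts. An \emph{active period}
of a machine lasts from a start or restart to the next crash. An algorithm uses
\emph{stable storage} if the private variables of a machine survive its crashes.
Such memory is available in the jamming model~\cite{JKL,BJSV}, but not in the
model of~\cite{FGKZ}. Among our algorithms, only that of Section~\ref{s:any} uses
it. Our negative results allow stable storage, and even a central scheduler.

\paragraph{Notation}
The pending tasks of size $\ell$ form a queue $Q_\ell$, in order of injection, with
positions numbered from $0$. Each algorithm has a threshold $\theta\ge m^2$. We let
$S_t$ be the set of sizes with $|Q_\ell|>\theta$ after the informs and injections
at time $t$. In a \emph{regular execution} of size $\ell$, machine $p$ takes the
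task at position $(p+1)m$ of $Q_\ell$. In a \emph{fallback execution}, it takes
position $0$ of any nonempty queue. Our algorithms use only these two kinds of
execution, and never idle when a task is pending.

\paragraph{Efficiency Measures}
Let $C_T(\cdot)$ be the total size of the tasks completed by time $T$. An algorithm
$\Alg$ is \emph{$\alpha$-competitive}, for $\alpha\in[0,1]$, if
$C_T(\Alg)\ge\alpha C_T(X)-\Delta$ for every adversarial pattern, every $T$, and
every offline schedule $X$ of speed $1$. The constant $\Delta$ may depend on
$\Lambda$, $m$, $s$ and the parameters of the algorithm. We may assume that $X$
completes no task twice.

\section{General Tools}

\subsection{Positive Results}

We begin with a version of the redundancy-avoidance argument of~\cite{FGKZ,ZF}.

\begin{lemma}\label{l:red}
A task completed by a regular execution is completed by no other execution.
\end{lemma}
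\begin{proof}
Suppose that two executions, at least one of them regular, start at times
$t\le t'$ and complete the same task, of size $\ell$. The task is pending at $t'$,
so $t'<t+\ell/s$ and the two machines are different. Hence the positions of the
task at $t$ and $t'$ differ by at least $m$. A position changes only when an
earlier task of the queue is removed. In $(t,t']$, however, the first machine
completes nothing, and each other machine completes at most one task of size
$\ell$. This is a contradiction.
\end{proof}

\begin{definition}
A \emph{valuation} is a function $f$ on $[0,\infty)$ with $0\le f(L)\le L$ and
$f(L+L')\ge f(L)+f(L')$. We set $f(L)=0$ for $L<0$. For $S\subseteq\Lambda$, let
\[
f_S(L)=\max\Big\{\sum_{i=1}^q f(b_i):\ q\ge0,\ b_1,\dots,b_q\in S,\
\sum_{i=1}^q b_i\le L\Big\}.
\]
Let $\F$ consist of the functions obtained from $\id(L)=L$ by one or more
operations $f\mapsto f_S$. Let $\F_S=\{f\in\F:f_S=f\}$, and let $\Hs_S$ be the
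convex hull of $\F_S$.
\end{definition}

Valuations are nondecreasing. The function $f_S$ is a valuation, is at most $f$,
and agrees with $f$ on $S$. Therefore $(f_S)_S=f_S$. A member of $\F$ is determined
by its values on $\Lambda$, and each of these values is a sum of sizes that is at
most $\ell_k$. So $\F$ is finite. Members of $\Hs_S$ are valuations that vanish
below $\min S$, and $\F_\emptyset=\{0\}$. Removing items from an optimal multiset
until it fits in $L$ gives
\begin{equation}\label{e:lip}
f(L+a)\le f(L)+a+\ell_k\qquad(f\in\F,\ L,a\ge0).
\end{equation}

\begin{lemma}\label{l:half}
Let $h\in\Hs_S$ and $x\in S$. If $S$ has no size in $(x,L]$, then
$h(L)\le h(x)+h(L-x/2)$.
\end{lemma}
\begin{proof}
By linearity we may assume $h\in\F_S$. Take a multiset that attains $h_S(L)=h(L)$.
Its items are at most $x$. If their total is at most $x$, then $h(L)\le h(x)$.
Otherwise, sort them in nonincreasing order and take the longest prefix of total at
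most $x$. The next item is no larger than this total and does not fit, so the total
exceeds $x/2$. The prefix has value at most $h(x)$, and the rest has value at most
$h(L-x/2)$.
\end{proof}

A closed time interval $J$ is an \emph{$f$-interval} if $f\in\F_{S_t}$ for all
$t\in J$. Let $A_p(J,f)$ be the sum of $f(\text{size})$ over the regular executions
that machine $p$ completes in $J$. Let $X_p(J,f)$ be the same sum over the tasks
that $X$ completes on $p$ in $J$.

The next proof goes backwards in time, as does the analysis by critical times
in~\cite{BJSV}. Here valuations take the place of size thresholds.

\begin{lemma}\label{l:master}
Fix an execution, a time $T$, and $r,B\ge0$. Suppose that
\begin{equation}\label{e:local}
X_p(J,f)\le A_p(J,f)+rA_p(J,\id)+B
\end{equation}
for every machine $p$, every nonzero $f\in\F$, and every $f$-interval
$J\subseteq[0,T]$. Then
\[
C_T(X)\le(1+r)C_T(\Alg)+m|\F|B+k\theta\ell_k .
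\]
\end{lemma}
\begin{proof}
Partition $[0,T]$ into consecutive intervals $I_1,\dots,I_n$ such that $S_t$ equals
a fixed set $S^j$ on $I_j$. Put $f_{n+1}=\id$ and $f_j=(f_{j+1})_{S^j}$, so that
$f_1\le\dots\le f_{n+1}$. Let $d_j(\ell)$ be the number of tasks of size $\ell$
completed by $X$ in $I_1\cup\dots\cup I_j$, minus the same number for $\Alg$. Put
$d_0=0$ and $\langle f,d\rangle=\sum_{\ell\in\Lambda}f(\ell)d(\ell)$. Then
\[
C_T(X)-C_T(\Alg)=\langle f_{n+1},d_n\rangle
=\sum_{j=1}^n\langle f_j,d_j-d_{j-1}\rangle
+\sum_{j=1}^n\langle f_{j+1}-f_j,d_j\rangle .
\]
If $\ell\in S^j$, then $f_{j+1}(\ell)=f_j(\ell)$. If $\ell\notin S^j$, then
$d_j(\ell)\le\theta$, since $\Alg$ has completed all but at most $\theta$ of the
injected tasks of that size. By telescoping, the second sum is at most
$k\theta\ell_k$.

In the first sum, group the indices with the same function $f_j=f$. The sequence is
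monotone, so each of the at most $|\F|$ groups spans a time interval. Shrink that
interval to a closed one, $J$, that contains the same completions. Then $J$ is an
$f$-interval. By Lemma~\ref{l:red}, the group contributes at most
$\sum_p(X_p(J,f)-A_p(J,f))$, which is $0$ if $f=0$. By~\eqref{e:local} and
Lemma~\ref{l:red}, the first sum is at most $rC_T(\Alg)+m|\F|B$.
\end{proof}

Two of our algorithms have a common form. A \emph{plan over $S$} is an infinite
sequence $x_1,x_2,\ldots$ of sizes in $S$. We write $W_n=x_1+\dots+x_n$. A
\emph{round-based} algorithm has a parameter $H\ge\ell_k$ and the threshold
$\theta=m^2+m\lceil H/\ell_1\rceil$. After every start or restart, a machine
repeats the following steps.
\begin{quote}
1. Get the queues, and let $S=S_t$.\\
2. If $S=\emptyset$, make one fallback execution.\\
3. Otherwise choose a plan over $S$ and run a \emph{round}: make regular executions
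of sizes $x_1,x_2,\ldots$ until the load completed in the round is at least $H$.
\end{quote}
A round that reaches load $H$ is \emph{full}. Any other round is ended by a crash.
Every task of a round starts less than $H/s$ time after the round does. At most
$m\lceil H/\ell_1\rceil$ tasks are removed in that time, so the required queue
positions exist.

\begin{lemma}\label{l:rounds}
Consider a round-based algorithm and an $f$-interval $J$ with $f\ne0$. Let $\R$ be
the set of rounds of machine $p$ contained in $J$. Call the union of the rounds of
$\R$ in one active period a \emph{run}. Except for tasks of total size at most
$7H$, each task that $X$ completes on $p$ in $J$ is executed inside a run.
\end{lemma}
\begin{proof}
Since $f\ne0$, we have $S_t\ne\emptyset$ throughout $J$. So $p$ neither waits nor
starts a fallback execution in $J$. Rounds and fallback executions last at most
$2H$. Hence every instant of an active period that lies in $J$, more than $2H$ away
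from both ends, belongs to the run of that period. The tasks of $X$ in question
that use any other instant have total size at most $4H+3\ell_k\le7H$.
\end{proof}

\subsection{Negative Results}

Our adversary reinjects exactly what the offline schedule completes, as
in~\cite{FGKZ}. Fix a nonempty $S\subseteq\Lambda$, a number $r\ge0$, and a function
$u$ on $S$ with $0\le u(\ell)\le\ell$. A multiset $b_1,\dots,b_q$ of sizes in $S$,
with total $L$, \emph{defeats} a plan if
\begin{equation}\label{e:defeat}
\sum_{i=1}^q u(b_i)>\sum_{n\ge1:\,W_n\le sL}\big(u(x_n)+rx_n\big).
\end{equation}

\begin{lemma}\label{l:adv}
If every plan over $S$ is defeated by some multiset, then no deterministic algorithm
is $1/(1+r)$-competitive, for any $m$.
\end{lemma}
\begin{proof}
For a given multiset, both sides of~\eqref{e:defeat} are determined by a finite
prefix of the plan. By compactness of $S^{\mathbb N}$, there are finitely many
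multisets and an $\eta>0$ such that each plan is defeated by one of them with margin
at least $\eta$. Let $q$ bound their cardinalities.

The adversary injects $q$ tasks of each size in $S$. It then proceeds in phases,
with exactly one machine alive in each phase. At the start of a phase, consider the
sizes of the tasks that $\Alg$ would complete if there were no further crash,
restart or injection. Extend this sequence arbitrarily if it is finite. The result
is a plan, and the adversary picks a multiset that defeats it, of total $L$. The
schedule $X$ executes this multiset. After time $L$ the machine crashes, a machine
is restarted at once, and a copy of the multiset is injected.

In a phase, $\Alg$ can complete its $n$th task only if $W_n\le sL$. After $N$
phases, let $d(\ell)$ be the number of tasks of size $\ell$ completed by $X$ minus
the number completed by $\Alg$. Then $\sum_\ell u(\ell)d(\ell)\ge N\eta+rC_T(\Alg)$.
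Also $d(\ell)\ge-q$, because $X$ has only $q$ pending tasks of each size. Hence
\[
C_T(X)-C_T(\Alg)=\sum_{\ell\in S}\ell\,d(\ell)\ge N\eta+rC_T(\Alg)-qk\ell_k .
\]
Letting $N$ grow proves the lemma.
\end{proof}

\section{Small Speedup}

\emph{Algorithm description.}
\textsc{Shortest} is the round-based algorithm whose plan repeats the size $\min S$.
It is a simplified form of the staged algorithms in~\cite{JKL,ZF}, and needs no
stable storage. Let
\[
r_0=\max_{j<i}\frac{\rho_{i,j}}{\lfloor s\rho_{i,j}\rfloor},
\qquad\text{so that}\qquad \gamma(\Lambda,s)=\frac1{1+r_0}.
\]
We have $r_0\ge1/s$, with equality exactly when all $s\rho_{i,j}$, $j<i$, are
integers.

\begin{lemma}\label{l:short}
If $f\in\F_S$, $x=\min S$ and $r\ge r_0$, then
$f(L)\le\lfloor sL/x\rfloor\,(f(x)+rx)$ for all $L\ge0$.
\end{lemma}
\begin{proof}
Every $b\in S$ satisfies $f(b)\le\lfloor sb/x\rfloor(f(x)+rx)$. For $b=x$ this holds
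because $s\ge1$. For $b>x$ it holds because $f(b)\le b\le\lfloor sb/x\rfloor rx$.
Sum over a multiset that attains $f_S(L)$, and use
$\sum_i\lfloor sb_i/x\rfloor\le\lfloor sL/x\rfloor$.
\end{proof}

\begin{theorem}\label{t:small}
Let $\Lambda$ be finite, $s\ge1$ and $m\ge1$.
\begin{enumerate}
\item For every $\alpha<\gamma(\Lambda,s)$, \textsc{Shortest} with a suitable $H$ is
$\alpha$-competitive. This also holds for $\alpha=\gamma(\Lambda,s)$ if some
$s\rho_{i,j}$, $j<i$, is not an integer.
\item If a pair that attains the minimum in $\gamma(\Lambda,s)$ has
$s<\min\{\rho_{i,j},1+1/\rho_{i,j}\}$, then $c_m(\Lambda,s)=\gamma(\Lambda,s)$. In
particular, this is so for all $s<s_0(\Lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) It suffices to obtain ratio $1/(1+r)$ whenever $r\ge r_0$ and $r>1/s$. Take
$H=\ell_k\max\{1,1/(rs-1)\}$. Consider a run of length $\lambda$ in an $f$-interval,
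in which the machine completes load $W$. The tasks of $X$ inside the run have
$f$-value at most $f(\lambda)$. If the run contains a full round, then $W\ge H$ and
\[
f(\lambda)\le\lambda\le(W+\ell_k)/s\le rW .
\]
Otherwise the run is a single round, which completes $\lfloor s\lambda/x\rfloor$
tasks of size $x=\min S$. By Lemma~\ref{l:short}, $f(\lambda)$ is at most their
$f$-value plus $rW$. By Lemma~\ref{l:rounds}, inequality~\eqref{e:local} holds with
$B=7H$, and Lemma~\ref{l:master} applies.

(2) Scale the pair to $S=\{1,y\}$, and let $0\le r<r_0=y/\lfloor sy\rfloor$. Put
$u(y)=y$, and choose $u(1)\in(0,1]$ with $(u(1)+r)\lfloor sy\rfloor<y$. A plan that
starts with $y$ is defeated by $\{1\}$, since $y>s$. If a plan starts with $1$, then
all its terms with $W_n\le sy$ equal $1$, since $1+y>sy$. There are at most
$\lfloor sy\rfloor$ such terms, so $\{y\}$ defeats the plan. Apply
Lemma~\ref{l:adv} and let $r$ tend to $r_0$.
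\end{proof}

\begin{corollary}\label{c:small}
For all $m$ and $s$, we have $c_m(s)\ge s/(s+1+1/\lfloor s\rfloor)$. For
$1\le s<\sqrt2$, we have $c_m(s)=s/(s+2)$.
\end{corollary}
\begin{proof}
With $n=\lfloor s\rho_{i,j}\rfloor\ge\lfloor s\rfloor$, we have
$\rho_{i,j}/n<(1+1/n)/s$. This gives the first claim. For the second, take
$\Lambda=\{1,y\}$ with $s<y<2/s$. Then $sy<2<1+y$, so Theorem~\ref{t:small} gives
$c_m(\Lambda,s)=1/(1+y)$. Let $y$ tend to $2/s$.
\end{proof}

\section{Large Speedup}

\emph{Algorithm description.}
Algorithm \textsc{Fit} uses $\theta=m^2$. At every start or restart, a machine sets
$W\gets0$ and repeats the following steps.
\begin{quote}
1. Get the queues, and let $S=S_t$.\\
2. If $S=\emptyset$, make one fallback execution.\\
3. Otherwise let $x$ be the largest size in $S$ that is at most $W$, or $\min S$ if
there is none. Make a regular execution of size $x$, and set $W\gets W+x$.
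\end{quote}
The rule of bounding the next size by the load already completed comes from
LAF~\cite{FGKZ} and PrudentGreedy~\cite{BJSV}. Our contribution here is the
guarantee for $m$ machines. Algorithm \textsc{Largest} is the same, except that it
always takes $x=\max S$.

\begin{lemma}\label{l:fit}
Suppose \textsc{Fit} chooses $x$ from $S$ when its counter is $W$. Then every
$f\in\F_S$ satisfies
\[
f\big(\tfrac{W+x}2\big)\le f\big(\tfrac W2\big)+f(x)
\qquad\text{and}\qquad
f\big(\tfrac{W+x}4\big)\le f\big(\tfrac W2\big).
\]
\end{lemma}
\begin{proof}
If $x>W$, then $x=\min S$, and both left-hand sides are $0$. If $x\le W$, then $S$
has no size in $(x,(W+x)/2]$, so Lemma~\ref{l:half} gives the first inequality. The
second follows from $(W+x)/4\le W/2$.
\end{proof}

\begin{theorem}\label{t:four}
For every finite $\Lambda$ and every $m$, \textsc{Fit} is $1$-competitive if
$s\ge4$, and \textsc{Largest} is $1$-competitive if $s\ge\rho$. Neither uses stable
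storage.
\end{theorem}
\begin{proof}
We verify~\eqref{e:local} with $r=0$ and $B=3\ell_k$. Let $J$ be an $f$-interval
with $f\ne0$. Machine $p$ neither waits nor starts a fallback execution in $J$.
Consider the part of one active period that lies in $J$, and let $\lambda$ be its
length. Suppose that $p$ both starts and completes $n$ tasks in this part, of total
size $Z$ and total $f$-value $V$.

If the period begins in $J$, then $X$ gains at most $f(\lambda)$ in this part, and we
show that $f(\lambda)\le V$. At most one period that meets $J$ begins earlier. There
$X$ gains at most $f(\lambda+\ell_k)$, and we show that this is at most $V+3\ell_k$.

For \textsc{Fit}, let the $n$ tasks raise the counter from $W_0$ to $W_0+Z$.
Superadditivity and the first inequality of Lemma~\ref{l:fit} give
\[
f(Z/2)\le f((W_0+Z)/2)-f(W_0/2)\le V .
\]
Suppose that the period begins in $J$, so $W_0=0$. Either $s\lambda=Z$, or a task of
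some size $x$ is unfinished and $s\lambda<Z+x$. In both cases
$f(\lambda)\le f(Z/2)\le V$, where the second case uses the second inequality of
Lemma~\ref{l:fit}. If the period begins earlier, then $s\lambda\le Z+2\ell_k$. Hence
$f(\lambda+\ell_k)\le f(Z/2+2\ell_k)\le V+3\ell_k$ by~\eqref{e:lip}.

For \textsc{Largest}, removing one item from an optimal multiset shows that
$f(L)\le f(\max S)+f(L-\ell_1)$ whenever $f\in\F_S$. Hence
$f(L)\le V+f(L-n\ell_1)$ for every $L$. Each execution takes time at most $\ell_1$.
If the period begins in $J$, then $\lambda-n\ell_1<\ell_1$, so $f(\lambda)\le V$.
Otherwise $\lambda-n\ell_1\le2\ell_1$, so $f(\lambda+\ell_k)\le V+3\ell_k$.
\end{proof}

\section{Any Speedup}\label{s:any}

The algorithms above satisfy all valuations in every active period. We now let a
machine fall behind on some valuations in one round, and make up for it in later
rounds. This uses stable storage.

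\begin{definition}
A plan is \emph{$r$-safe} for a valuation $h$ if, for every $n\ge0$,
\begin{equation}\label{e:safe}
h(L)\le\sum_{j=1}^n\big(h(x_j)+rx_j\big)\qquad\text{for all }L<W_{n+1}/s .
\end{equation}
Let $r^*(\Lambda,s)$ be the infimum of the $r\ge0$ such that, for every nonempty
$S\subseteq\Lambda$, every $h\in\Hs_S$ has an $r$-safe plan over $S$.
\end{definition}

Increasing $r$ preserves safety. Lemma~\ref{l:short} shows that $r^*\le r_0$.

\medskip\noindent\emph{Algorithm description.}
\textsc{Balanced} is round-based, with a parameter $r>r^*(\Lambda,s)$. Each machine
stores its own weights $w_f$, $f\in\F$, which are initially $1$.
\begin{quote}
1. At the start of a round with size set $S$, choose an $r$-safe plan over $S$ for
\[
h=\sum_{f\in\F_S}w_ff\Big/\sum_{f\in\F_S}w_f .
\]
2. If the round ends with $n$ tasks completed, set $w_f\gets\max\{1,w_f+g_f\}$ for
every $f\in\F_S$, where
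\[
g_f=\max_{L<W_{n+1}/s}f(L)-\sum_{j=1}^n\big(f(x_j)+rx_j\big).
\]
\end{quote}
The machine also stores $S$, the plan and $n$, so after a crash it can perform
Step~2 at the restart. It does not need to know when the crash occurred. Only the
first $\lceil H/\ell_1\rceil+1$ terms of a plan, and the conditions~\eqref{e:safe}
on them, are used. Such terms can be found by exhaustive search. We make no claim of
polynomial running time.

The update is an instance of Blackwell's approachability method~\cite{Bl}, in the
style of regret matching~\cite{HM}. The valuations outside $\F_S$ act as sleeping
experts~\cite{FSSW}.

\begin{lemma}\label{l:bal}
Let $0<\varepsilon\le1$ and $H=\ell_k/\varepsilon$. Then \textsc{Balanced} is
$1/(1+r+2\varepsilon)$-competitive. Consequently,
$c_m(\Lambda,s)\ge1/(1+r^*(\Lambda,s))$.
\end{lemma}
\begin{proof}
Fix a machine $p$ and a time $T$, and write $C=C_T(\Alg)$. The members of $\F$ are
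nondecreasing step functions, with finitely many steps in any bounded interval. So a
single $L$ attains all the maxima in Step~2, and~\eqref{e:safe} gives
\[
\sum_{f\in\F_S}w_fg_f\le0 .
\]
If $n=0$, all the $g_f$ are nonnegative, so they are all $0$ and no weight changes.
In any round, $|g_f|\le G:=3(1+r)H$. The square of a new weight is at most
$1+(w_f+g_f)^2$. Hence a round increases $\sum_{f\in\F}w_f^2$ by at most
$|\F|(1+G^2)$. By Lemma~\ref{l:red}, at most $C/\ell_1$ rounds with $n\ge1$ end by
time $T$. So after the update for any round that ends by time $T$, every weight is
at most
\[
w_{\max}=\sqrt{|\F|\big(1+(1+G^2)C/\ell_1\big)} .
\]

Now let $J\subseteq[0,T]$ be an $f$-interval with $f\ne0$, and let $\R$ be as in
Lemma~\ref{l:rounds}. The rounds of $\R$ are consecutive, and each changes $w_f$ by
at least its $g_f$. Therefore $\sum_{\R}g_f\le w_{\max}$.

A round with $n$ completed tasks lasts less than $W_{n+1}/s$. So the tasks of $X$
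inside it have $f$-value at most $g_f+\sum_{j\le n}(f(x_j)+rx_j)$. Any other task of
$X$ inside a run crosses the end of a full round. There is at most one such task for
each full round, and its size is at most $\ell_k=\varepsilon H$. Altogether,
\[
X_p(J,f)\le A_p(J,f)+(r+\varepsilon)A_p(J,\id)+7H+w_{\max}.
\]
Lemma~\ref{l:master} gives $C_T(X)\le(1+r+\varepsilon)C+O(\sqrt C+1)$, with
constants independent of $T$ and of the adversary. The last term is at most
$\varepsilon C+O(1)$.
\end{proof}

\subsection{Finite Task Sizes -- Pairwise Divisible}

When all $\rho_{i,j}$, $j<i$, are integers, Lemma~\ref{l:bal} is tight.

\begin{theorem}\label{t:div}
If $\Lambda$ is finite and pairwise divisible, then
$c_m(\Lambda,s)=1/(1+r^*(\Lambda,s))$ for all $m$ and all $s\ge1$. Thus, with stable
storage, the optimal ratio does not depend on $m$, and \textsc{Balanced} comes
arbitrarily close to it.
\end{theorem}
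\begin{proof}
We first claim that the greedy multiset, which repeatedly takes the largest size in
$S$ that fits, attains $f_S(L)$ for every valuation $f$. Let $x$ be the largest size
in $S$ that is at most $L$. If there is none, the claim is trivial. If an optimal
multiset has total less than $x$, replace it by $x$. Otherwise, by divisibility, some
prefix of it in nonincreasing order has total exactly $x$, and we replace this prefix
by $x$. Neither change lowers the value. Continuing with $L-x$ proves the claim.

The greedy multiset does not depend on $f$. Hence every $h\in\Hs_S$ satisfies
$h=h_S$.

If $r^*=0$, Lemma~\ref{l:bal} already gives the theorem. Otherwise let $0\le r<r^*$,
and choose $S$ and $h\in\Hs_S$ with no $r$-safe plan. Every plan over $S$
violates~\eqref{e:safe} for some $n$ and $L$. A multiset that attains $h_S(L)=h(L)$
then defeats that plan, with $u=h$. By Lemma~\ref{l:adv}, $c_m(\Lambda,s)\le1/(1+r)$.
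Let $r$ tend to $r^*$ and use Lemma~\ref{l:bal}.
\end{proof}

\subsection{Finite Task Sizes -- General}

Let $s=4-\delta$. The next two lemmas are proved in the Appendix. Both use the map
$z\mapsto s/(s-z)$, which is familiar from online bidding~\cite{CK}. For $s=4$ it has
the fixed point $2$. For $s=4-\delta$, an orbit needs $\Theta(1/\sqrt\delta)$ steps
to pass through a fixed neighborhood of $2$.

For the first lemma, we show that a valuation $h$ with no $r$-safe plan must multiply
$r+h(L)/L$ by about $1/\sqrt\delta$ in each of about $\pi/\sqrt\delta$ such steps.
Since this quantity stays between $r$ and $1+r$, the number $r$ must be very small.

\begin{lemma}\label{l:plans}
As $\delta\to0$, we have
$\sup_\Lambda r^*(\Lambda,4-\delta)\le\delta^{(\pi/2-o(1))/\sqrt\delta}$.
\end{lemma}

\begin{lemma}\label{l:hard}
For every small $\delta>0$, there are a finite $\Lambda$, a function $u$ on $\Lambda$
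with $0\le u(\ell)\le\ell$, and a number $r\ge\delta^{(2\pi+o(1))/\sqrt\delta}$, such
that every plan over $\Lambda$ is defeated at speedup $4-\delta$.
\end{lemma}

\begin{theorem}\label{t:main}
For deterministic distributed algorithms with stable storage and a known finite size
set, the optimal ratio in the worst case over the size set satisfies
\[
\delta^{(2\pi+o(1))/\sqrt\delta}\;\le\;1-c_m(4-\delta)\;\le\;
\delta^{(\pi/2-o(1))/\sqrt\delta}
\]
as $\delta\to0$. The $o(1)$ terms do not depend on $m$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:bal}, $1-c_m(\Lambda,s)\le r^*(\Lambda,s)$. So Lemma~\ref{l:plans}
gives the right inequality. Lemmas~\ref{l:hard} and~\ref{l:adv} give
$1-c_m(4-\delta)\ge r/(1+r)$, which implies the left one.
\end{proof}

\section{Conclusions}

For known finite size sets, speedup $4$ is enough to match the offline completed load
up to an additive constant, on any number of fault-prone machines. With stable
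storage, the worst-case fraction lost at speedup $4-\delta$ is
$\delta^{\Theta(1/\sqrt\delta)}$ as $\delta\to0$. We also determined the optimal ratio
for speedups close to $1$ and, with stable storage, characterized it at every speedup
for divisible sizes.

Several questions remain. The constants $\pi/2$ and $2\pi$ in Theorem~\ref{t:main} do
not match, and we do not know $c_m(s)$ exactly for $\sqrt2\le s<4$. We also do not
know whether the same loss can be achieved by machines that forget everything when
they crash, or by an algorithm that runs in time polynomial in $k$.

\appendix
\section{Omitted Proofs}

\subsection*{Existence of safe plans}

Let $s=4-\delta$, $a=\sqrt\delta$ and $M(z)=s/(s-z)$. Throughout this subsection, fix
a nonempty $S$, a number $r>0$, and an $h\in\Hs_S$ that has \emph{no} $r$-safe plan
over $S$. Put $\tilde h(L)=h(L)+rL$ and $\mu(L)=\tilde h(L)/L$. Superadditivity gives
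$\tilde h(L')\ge\lfloor L'/L\rfloor\tilde h(L)$, and so
\begin{equation}\label{e:mu}
r\le\mu(L)\le1+r,\qquad \mu(L')\ge\mu(L)/2\quad\text{for }L'\ge L>0 .
\end{equation}

A finite sequence of sizes in $S$ is \emph{safe} if~\eqref{e:safe} holds for all $n$
less than its length. Its \emph{worth} is $\sum_j\tilde h(x_j)$. A pair $(z,D)$ with
$D\ge0.9\min S$ is \emph{reachable} if some safe sequence has total size at most $zD$
and worth at least $h(D)$. Such a sequence stays safe when we append sizes of total at
most $(s-z)D$, because the new conditions involve only $L<D$.

The empty sequence shows that $(z,0.9\min S)$ is reachable for all $z\ge0$. By
K\"onig's lemma, there are only finitely many safe sequences. Moreover, $h\ne0$, since
otherwise every plan would be safe. So $h$ is unbounded, by superadditivity. It
follows that the reachable values of $D$ are bounded.

\begin{lemma}\label{l:step}
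Let $20\delta\le\xi\le0.01$. Let $(z,D)$ be reachable, with $2+\xi\le z\le2+1.4\xi$.
Suppose that no pair $(2+\xi,D')$ with $D'\ge1.4D$ is reachable. Put $y=(s-z)D$. Then
$(M(z),y)$ is reachable, and
\[
h(y)\ge h(e^{-3\xi}y)+\tilde h(y/2).
\]
\end{lemma}
\begin{proof}
We have $(2-1.45\xi)D\le y\le2D$. Fix a sequence that witnesses $(z,D)$. Let
$y'\in[y-\xi D,y]$, and let $x$ be the largest size in $S$ that is at most $y'$. It
exists because $y'\ge1.9D>\min S$. We claim that
\begin{equation}\label{e:gap}
x>2(y'-D).
\end{equation}
Otherwise, append $n=\lfloor2(y'-D)/x\rfloor\ge1$ copies of $x$. Their total $Z$
satisfies $y'-D<Z\le2(y'-D)\le y$, so the sequence stays safe. Let $D'=D+Z/2$, so that
$1.4D\le D'\le y'$. Applying Lemma~\ref{l:half} $n$ times gives
$h(D')\le h(D)+nh(x)$. The total size is at most
\[
zD+Z=2D'+(z-2)D\le(2+\xi)D' .
\]
Thus $(2+\xi,D')$ is reachable. This contradiction proves~\eqref{e:gap}.

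First take $y'=y$. By~\eqref{e:gap}, $y-x/2<D$, so Lemma~\ref{l:half} gives
$h(y)\le h(x)+h(D)$. Appending $x$ gives a safe sequence of total size at most
$sD=M(z)y$. Hence $(M(z),y)$ is reachable.

Next take $y'=y-\xi D$. By~\eqref{e:gap},
\[
x>y'-(2D-y')\ge y-3.45\xi D\ge e^{-3\xi}y\ge D .
\]
Appending this $x$ to the original sequence gives a safe sequence of total size at
most
\[
(s-\xi)D\le(4-\xi)D\le(2+\xi)(2-1.45\xi)D\le(2+\xi)y .
\]
Since $(2+\xi,y)$ is not reachable, the worth of this sequence is less than $h(y)$.
Therefore
\[
h(y)>h(D)+h(x)+rx\ge\tilde h(D)+h(e^{-3\xi}y).
\]
Finally, $D\ge y/2$.
\end{proof}

In the next lemma, $K\ge10$ is a fixed integer and $\delta\to0$. The asymptotic terms
may depend on $K$, but not on $S$, $h$, $r$ or $D$.

\begin{lemma}\label{l:level}
Let $a/K\le\xi\le Ka$, and let $(2+\xi,D)$ be reachable. Then some reachable pair
$(2+1.4\xi,D')$ satisfies
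\[
\ln\frac{\mu(D')}{\mu(D)}\ge\Big(1-\frac7K-o(1)\Big)\ln\frac1a
\int_\xi^{1.4\xi}\frac{2\,dv}{v^2+a^2}.
\]
\end{lemma}
\begin{proof}
Since reachable values are bounded, we can choose $D_0\ge D$ such that $(2+\xi,D_0)$
is reachable, but no $(2+\xi,D'')$ with $D''\ge1.4D_0$ is. For small $\delta$ we have
$20\delta\le\xi\le0.01$.

\emph{The number of steps.}
Let $\bar z=2+\xi+\xi/K$. Let $n$ be the number of times that $M$ can be applied to
$\bar z$ without exceeding $2+1.4\xi$. For $0\le v=O(a)$,
\[
M(2+v)-(2+v)=\frac{v^2+\delta(1+v)}{2-v-\delta}=(1+o(1))\frac{v^2+a^2}2 .
\]
The steps have length $\Theta(a^2)$ and cross an interval of length $\Theta(a)$.
Hence $n=\Theta(1/a)$, and
\begin{equation}\label{e:n}
n=(1+o(1))\int_{\xi+\xi/K}^{1.4\xi}\frac{2\,dv}{v^2+a^2}
\ge\Big(1-\frac5K-o(1)\Big)\int_\xi^{1.4\xi}\frac{2\,dv}{v^2+a^2}.
\end{equation}
The inequality holds because the integrand varies by a factor of less than $2$ on
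$[\xi,1.4\xi]$.

\emph{A family of sequences.}
For $z\in[2+\xi,\bar z]$, put $D_j(z)=D_0\prod_{i=0}^{j-1}(s-M^i(z))$. The pair
$(z,D_0)$ is reachable. By induction, Lemma~\ref{l:step} applies to
$(M^j(z),D_j(z))$ for every $j\le n$, and all these pairs are reachable.

On $[2,2+1.4\xi]$ we have $M'(z)=s/(s-z)^2\ge s/(s-2)^2\ge1$ and $s-z\le2$. Therefore
$\frac{d}{dz}\ln D_j(z)\le-j/2$. Let $p_j=D_j(\bar z)$. By continuity, $D_j$ takes
every value in $[p_j,p_je^{j\xi/(2K)}]$. Put
$\omega=\min\{1/2,\,n\xi/(2K^2)\}=\Theta(1)$. Lemma~\ref{l:step} now gives
\begin{equation}\label{e:grow}
h(y)\ge h(e^{-3\xi}y)+\tilde h(y/2)
\qquad\text{for }n/K\le j\le n\text{ and }y\in[p_j,p_je^\omega].
\end{equation}

\emph{Growth of $\mu$.}
Let $\tau=\omega/K$ and $y_j=p_je^{(j\bmod K)\tau}$. Since
$2-1.45\xi\le p_j/p_{j-1}\le2$ and $e^\omega<1.9$, we have
\[
D\le y_0\le y_1\le\dots\le y_{n-1}\le p_n .
\]
Suppose that $n/K\le j\le n-1$ and that $K$ does not divide $j$. For small $\delta$,
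we then have $2e^{\tau/2}\le y_j/y_{j-1}\le3$. So every $y\in[e^{-\tau/2}y_j,y_j]$
lies in $[p_j,p_je^\omega]$ and satisfies $y/2\ge y_{j-1}$. Add the
inequalities~\eqref{e:grow} for $y=e^{-3\xi i}y_j$, over the integers
$0\le i\le\tau/(6\xi)$. This gives $h(y_j)\ge\frac\tau{6\xi}\tilde h(y_{j-1})$, and
thus
\[
\mu(y_j)\ge\frac\tau{18\xi}\,\mu(y_{j-1}),
\qquad\text{where }\frac\tau{18\xi}=\Theta(1/a).
\]
There are at least $(1-2/K)n-O(1)$ such indices $j$. By~\eqref{e:mu}, each other step
of the chain from $D$ to $p_n$ loses a factor of at most $2$. Hence
\[
\ln\frac{\mu(p_n)}{\mu(D)}\ge\Big(1-\frac2K-o(1)\Big)\,n\ln\frac1a .
\]
The pair $(2+1.4\xi,p_n)$ is reachable. Together with~\eqref{e:n}, this proves the
lemma with $D'=p_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:plans}]
If $0<r<r^*(\Lambda,s)$, there are $S$ and $h$ as above. Start from the reachable pair
$(2+a/K,\,0.9\min S)$. Apply Lemma~\ref{l:level} successively with $\xi=1.4^ia/K$, for
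$i=0,1,\ldots$, as long as $\xi\le Ka$. The number of applications depends only on
$K$. By~\eqref{e:mu},
\[
\ln\frac{1+r}r\ge\Big(1-\frac7K-o(1)\Big)\ln\frac1a\cdot\frac2a
\Big(\arctan K-\arctan\frac1K\Big).
\]
This holds for every fixed $K$, uniformly in $\Lambda$ and $r$. Therefore
\[
\ln\Big(1+\frac1r\Big)\ge(\pi-o(1))\frac{\ln(1/a)}a
=\Big(\frac\pi2-o(1)\Big)\frac{\ln(1/\delta)}{\sqrt\delta},
\]
which proves the lemma.
\end{proof}

\subsection*{A hard set of task sizes}

\begin{proof}[Proof of Lemma~\ref{l:hard}]
Fix $\varepsilon\in(0,1/2)$, and let $s=4-\delta$ with $\delta\to0$. Put
\[
\eta=\frac\delta{\ln(1/\delta)},\qquad
\beta=\frac{\ln(1/\eta)}{\ln(2-\varepsilon)},\qquad
\sigma=s(1+\eta)^3,\qquad
\vartheta=\arctan\sqrt{\frac{4-\sigma}\sigma}.
\]
Then $\beta\to\infty$, $\sigma=4-(1-o(1))\delta$, and
$\vartheta=(1+o(1))\sqrt\delta/2$. Define $\rho_0$ by
\[
\ln\rho_0=\frac\pi\vartheta\ln(2+\varepsilon)+\frac{34}{\varepsilon^2}.
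\]
Let $\rho$ be the least integer power of $1+\eta$ that is at least $2\rho_0$. Let
$\Lambda$ consist of the integer powers of $1+\eta$ in $[1,\rho]$. Put
$u(x)=x^\beta\rho^{1-\beta}$ and $r=\eta\rho^{1-\beta}$. On $\Lambda$ we have
$u(x)\le x$ and $rx\le\eta u(x)$. Also,
\[
\ln\frac1r=(1+o(1))\,\frac{\ln(2+\varepsilon)}{\ln(2-\varepsilon)}\cdot
\frac{2\pi\ln(1/\delta)}{\sqrt\delta}.
\]
Since $\varepsilon$ is arbitrary, it remains to show that every plan is defeated when
$\delta$ is small.

Suppose that some plan is not defeated by any single task. Let
$D_n=(\sum_{j\le n}x_j^\beta)^{1/\beta}$. We prove by induction that $D_n\le\rho_0$
for all $n\ge1$. This is a contradiction, since $D_n\ge n^{1/\beta}$. The task of size
$1$ does not defeat the plan, so $D_1=x_1\le s$.

Assume $D_n\le\rho_0$. Let $b$ be the least size greater than $(1+\eta)D_n$. Then
$b\le(1+\eta)^2D_n$, and
\[
u(b)>(1+\eta)\sum_{j\le n}u(x_j)\ge\sum_{j\le n}\big(u(x_j)+rx_j\big).
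\]
Since $b$ does not defeat the plan, $W_{n+1}\le sb$. Write $z_n=(1+\eta)W_n/D_n$,
$t=x_{n+1}/D_n$, and $g=D_{n+1}/D_n=(1+t^\beta)^{1/\beta}$. We obtain
\begin{equation}\label{e:rec}
z_n+(1+\eta)t\le\sigma,\qquad z_{n+1}=\frac{z_n+(1+\eta)t}g .
\end{equation}
In particular, $z_n$ and $z_{n+1}$ lie in $(0,\sigma)$. There are two kinds of step.

\medskip\noindent\textbf{Short steps: $t\le2-\varepsilon$.}
By~\eqref{e:rec},
\[
z_{n+1}-z_n\ge\frac{g-1}g\Big(\frac t{g-1}-4+t\Big).
\]
We claim that the last factor is at least $\varepsilon^2/2$ when $\beta$ is large. As
a function of $t$, $g$ is convex and equals $1$ at $0$. So for $t\le6/5$, the quotient
$t/(g-1)$ is at least its value at $6/5$, which tends to $6$. For
$6/5\le t\le2-\varepsilon$, the factor tends uniformly to
$(2-t)^2/(t-1)\ge\varepsilon^2$. This proves the claim. For large $\beta$ we also have
$g\le2$, and so
\[
z_{n+1}-z_n\ge\frac{\varepsilon^2}4\ln g .
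\]

\noindent\textbf{Long steps: $t>2-\varepsilon$.}
Here $t^{-\beta}<\eta$, so $g\le(1+\eta)t\le\sigma-z_n$. By~\eqref{e:rec},
\[
z_{n+1}\ge1+\frac{z_n}{(1+\eta)t}\ge\frac\sigma{\sigma-z_n}.
\]
Consider the increasing function
\[
\phi(z)=\arctan\frac{2z-\sigma}{\sqrt{\sigma(4-\sigma)}} .
\]
For $z<\sigma$ we have $1-\tan\phi(z)\tan\vartheta=2(\sigma-z)/\sigma>0$, and the
addition formula for the tangent gives $\phi(\sigma/(\sigma-z))=\phi(z)+\vartheta$. So
a long step raises $\phi(z_n)$ by at least $\vartheta$. If $z_n\ge2-\varepsilon$, then
$g\le2+\varepsilon$. If $z_n<2-\varepsilon$, then $g\le4$ and
\[
z_{n+1}-z_n\ge\frac4{4-z_n}-z_n=\frac{(2-z_n)^2}{4-z_n}
\ge\frac{\varepsilon^2}4\ge\frac{\varepsilon^2}8\ln g .
\]

By the induction hypothesis, these bounds hold for all the steps $1,\dots,n$. Hence
$z_1,\dots,z_{n+1}$ is an increasing sequence in $(0,4)$, and there are at most
$\pi/\vartheta$ long steps. The long steps that start at $z\ge2-\varepsilon$
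contribute at most $(\pi/\vartheta)\ln(2+\varepsilon)$ to $\ln(D_{n+1}/D_1)$. All
other steps together contribute at most $32/\varepsilon^2$. Since $\ln D_1<2$, we get
$D_{n+1}\le\rho_0$. This completes the induction.
\end{proof}

\end{document}
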